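\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bN}{\boldsymbol N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}

\title{Reconstruction and Learning from Compressed Responses: Exact Limits and a Transfer Theorem for Gaussian Linear Regression with Information-Stable Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

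\begin{document}
\maketitle

\begin{abstract}
An encoder compresses the $n$ responses of a regression problem. A decoder that holds the covariates must reconstruct them and learn a predictor. For a fixed model, any positive rate is known to give the minimum generalization error. This paper treats models whose complexity grows with $n$, so that both tasks need a positive rate. We consider linear regression with Gaussian covariates, Gaussian noise of positive variance, and arbitrary dimension. The prior may be any information-stable one, meaning that its norm and its information density in Gaussian noise concentrate. In this setting we determine the asymptotic rate-distortion-generalization error region at every rate, with a strong converse. Vector quantization followed by binning is optimal for both tasks at once. We also prove a transfer theorem for every encoder of bounded rate, optimal or not. If its message beats a Gaussian test channel at one task, then it matches that channel at the other, with $o(n)$ further nats and $o(n)$ validation samples. For centered i.i.d.\ priors, the converse survives when the encoder is given $o(1)$ nats per entry of the covariate matrix. The proofs rest on a replica formula for an arbitrary quantization cell and on the concavity of entropy power.
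\end{abstract}

\section{Introduction}

\subsection{Context and problem}

A basic question in goal-oriented communications is whether data sent for learning should be coded differently from data sent for reconstruction. Wei, Dupraz and Mary~\cite{wei} study it for regression. The responses are compressed without access to the covariates, and the covariates are side information at the decoder, as in Wyner--Ziv coding~\cite{wz}. They find that every positive rate attains the minimum generalization error, and conclude that the two tasks do not conflict.

In that result the regression model stays fixed while the number $n$ of samples grows. A vanishing fraction of the samples is then enough for learning, so learning uses no rate. The question becomes sharper when the information to be learned is proportional to $n$, for instance when the numbers of parameters and samples are comparable. The two tasks then share the same nats. An encoder that saw the covariates would have to choose between them (Section~\ref{sec:partial}).

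We ask three questions about this regime. What is the best generalization error at a given rate? Can it be attained together with the best distortion? Can a message be useful for one task and useless for the other? The classical converse does not answer them, because the samples share an unknown high-dimensional parameter and do not form a memoryless source.

\subsection{Related works}

Raginsky~\cite{raginsky} gave achievable generalization errors for learning from compressed responses and asked for information-theoretic lower bounds. His upper bound was improved for fixed regression models in~\cite{weipoly,wei}. Estimation of a fixed-dimensional parameter with decoder side information goes back to~\cite{zb,ha}. An encoder that has all the data should estimate first and compress afterwards~\cite{wolfziv}.

In high dimension, the learning half of our problem is quantized compressed sensing with an encoder that does not know the sensing matrix. Quantization and binning of random measurements are discussed in~\cite{pai,goyal}. The closest results to ours are those of Kipnis, Reeves and Eldar~\cite{kre} and of Kipnis and Reeves~\cite{kr}. They show that a \emph{random} Gaussian or spherical code acts like additive Gaussian noise, and they compute the resulting estimation error. These are achievability results for particular codes. They do not say what other encoders can do, and their rates are in general not optimal.

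Without compression, the replica formula for linear regression with an i.i.d.\ prior was proved in~\cite{rp,bmdk}. A relation between the errors on the parameter and on the measurements appears in~\cite{bmdk}. The formula was extended to memoryless output channels in~\cite{glm}. Reeves~\cite{reeves} postulated formulas for general priors and channels in terms of Legendre transforms, one of which we use below. An encoder is an arbitrary function of all $n$ responses. It is not a memoryless channel, and its free energy need not concentrate, so these proofs do not apply to it.

Our argument borrows the adaptive interpolation of Barbier and Macris~\cite{bm,glm} and the Hamilton--Jacobi viewpoint of Mourrat~\cite{mourrat}. It also uses Costa's entropy power inequality~\cite{costa}, and the idea of proving a strong converse by conditioning on success~\cite{tw}.

\subsection{Contributions}

All our results concern linear regression with Gaussian covariates, Gaussian noise of variance $\sigma^2>0$, and an information-stable prior (Definition~\ref{def:stable}). They are first-order limits as $n\to\infty$, with no constraint on computation. The dimension may depend on $n$ in any way.

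Theorem~\ref{thm:region} gives the complete rate-distortion-generalization error region and a strong converse. The region is described by a minimization over one real variable, which remains valid through phase transitions. At each rate, one scheme minimizes both errors.

Theorem~\ref{thm:transfer} shows that this agreement is not special to optimal codes. Any message of bounded rate that beats a Gaussian test channel at one task matches it at the other, up to $o(n)$ further nats and validation samples. An encoder that does not see the covariates therefore cannot specialize its message.

Theorem~\ref{thm:hint} extends the converse to encoders with partial knowledge of the covariates. For centered i.i.d.\ priors of dimension proportional to $n$, even $o(n^2)$ nats of such knowledge do not help.

Sections~\ref{sec:model} and~\ref{sec:codes} define the model and the codes. Section~\ref{sec:results} states the theorems. Section~\ref{sec:proofs} derives them from one proposition, which is proved in Appendix~\ref{apx:main}. Section~\ref{sec:examples} evaluates the region for several priors.

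\section{Regression problem}\label{sec:model}

\subsection{Notation}

Logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\KL$ for relative entropy, and $\iota$ for information density. The letter $W$ denotes a standard Gaussian vector that is independent of the other variables. The density of $\mathcal N(0,a\,\Id)$ on $\RR^n$ is $\varphi_a$. Constants $K<\infty$ and $c>0$ do not depend on $n$ and may change from line to line. The sample size may run through any sequence that tends to infinity.

Let $\xi$ have a law $\omega$ with bounded support, and let $\omega_s$ be the law of $\sqrt s\,\xi+W$. We set
\begin{equation}
j_s(a;\omega)=\KL\big(\mathcal N(\sqrt s\,a,\Id)\,\big\|\,\omega_s\big),\qquad
I_s(\omega)=\int j_s(a;\omega)\,\omega(da)=I(\xi;\sqrt s\,\xi+W).
\end{equation}
By the I-MMSE identity~\cite{gsv}, $2\,dI_s(\omega)/ds$ is the minimum mean squared error (MMSE) of $\xi$ given $\sqrt s\,\xi+W$. This error is nonincreasing in $s$.

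\subsection{Source definitions}

The parameter $\beta\in\RR^k$, with $k=k_n$, is drawn from a known prior. The responses are
\begin{equation}\label{eq:model}
\bX=\bY\beta+\bN\in\RR^n .
\end{equation}
The matrix $\bY\in\RR^{n\times k}$ has i.i.d.\ standard Gaussian entries, and its rows are the covariates. The noise is $\bN\sim\mathcal N(0,\sigma^2\Id)$, with $\sigma>0$ fixed. The variables $\beta,\bY,\bN$ are independent. A known covariance $\Sigma$ of the covariates is handled by replacing $\beta$ with $\Sigma^{1/2}\beta$. We normalize the signal power to one and write $\kappa=1+\sigma^2$.

\begin{definition}\label{def:stable}
The sequence of priors is \emph{information stable}, with profile $\cI:[0,\infty)\to\RR$, if for every $r\ge0$,
\begin{equation}
|\beta|\to1\quad\text{and}\quad \frac1n\,\iota\big(\beta;\sqrt{nr}\,\beta+W\big)\to\cI(r)\qquad\text{in probability.}
\end{equation}
\end{definition}

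This condition involves only the denoising of $\beta$, and it does not require independent coordinates. Section~\ref{sec:examples} verifies it for i.i.d.\ priors, for Gaussian priors with a decaying spectrum, and for a very sparse prior. By Lemma~\ref{lem:stable} in Appendix~\ref{apx:prelim}, $\cI$ is concave, $\cI(0)=0$, and its slopes lie in $[0,1/2]$.

\section{Coding scheme for regression}\label{sec:codes}

\subsection{Generalization error}

Let $(\tilde X,\tilde Y)$ be a new sample with the same $\beta$. The generalization error of a predictor $\hat f:\RR^k\to\RR$ is
\[
G(\hat f)=\E\big[(\tilde X-\hat f(\tilde Y))^2\,\big|\,\beta,\hat f\big].
\]
Let $\hat\beta$ be the coefficient vector of the $L^2$ projection of $\hat f$ on linear functions. Then $G(\hat f)\ge\sigma^2+|\beta-\hat\beta|^2$, with equality when $\hat f$ is linear. We may therefore restrict attention to linear predictors, and we write $G(\hat\beta)=\sigma^2+|\beta-\hat\beta|^2$.

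\subsection{Coding scheme}

\begin{definition}
A code consists of a measurable encoder $e_n:\RR^n\to\{1,\dots,M_n\}$ and of measurable decoders $\hat\bX(M,\bY)$ and $\hat\beta(M,\bY)$, where $M=e_n(\bX)$. The rate of a sequence of codes is $\limsup\frac1n\log M_n$.
\end{definition}

\begin{definition}
A triple $(R,D,G)$ is achievable if, for every $\eta>0$, some sequence of codes of rate at most $R+\eta$ satisfies
\[
\PP\Big[\tfrac1n|\bX-\hat\bX|^2>D+\eta\ \text{ or }\ G(\hat\beta)>G+\eta\Big]\to0 .
\]
\end{definition}

Randomization does not enlarge the region, since the best value of the random seed can be fixed.

\section{Asymptotic analysis}\label{sec:results}

\subsection{Rate-distortion-generalization error region}

The prior enters through the function
\begin{equation}
C(v)=\sup_{r\ge0}\Big\{\cI(r)-\frac{rv}2\Big\}\in[0,\infty],\qquad 0\le v\le1 .
\end{equation}
It is lower semicontinuous, and $C(1)=0$. For $\theta\ge0$, define
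\begin{equation}\label{eq:R}
R_\theta=\min_{0\le v\le1}\Big\{C(v)+\frac12\log\big(1+\theta(\sigma^2+v)\big)\Big\}.
\end{equation}
Let $\cV_\theta$ be the set of minimizers and $v_\theta$ its smallest element. Put
\begin{equation}\label{eq:DG}
d(\theta,v)=\frac{\sigma^2+v}{1+\theta(\sigma^2+v)},\qquad D_\theta=d(\theta,v_\theta),\qquad G_\theta=\sigma^2+v_\theta .
\end{equation}
The parameter $\theta$ plays the role of the precision, or inverse noise variance, of a test channel $U=X+\Phi$. We call $(R_\theta,D_\theta,G_\theta)$ the performance of the Gaussian test channel of precision $\theta$.

The map $\theta\mapsto R_\theta$ is an increasing bijection of $[0,\infty)$. When $\theta<\theta'$, the ratio $(1+\theta'w)/(1+\theta w)$ is strictly increasing in $w$. Adding the two optimality inequalities therefore gives
\begin{equation}\label{eq:mono}
v'\le v\qquad\text{whenever }\theta<\theta',\ v\in\cV_\theta,\ v'\in\cV_{\theta'} .
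\end{equation}
Limits of minimizers are minimizers, so $v_\theta$, $D_\theta$ and $G_\theta$ are nonincreasing and right-continuous.

For a code and $\epsilon>0$, consider the event that it beats this test channel at one of the two tasks:
\begin{equation}
\cB_n(\theta,\epsilon)=\Big\{\tfrac1n|\bX-\hat\bX|^2\le D_\theta-\epsilon\Big\}\cup\Big\{G(\hat\beta)\le G_\theta-\epsilon\Big\}.
\end{equation}

\begin{theorem}[Exact region]\label{thm:region}
Consider the model~\eqref{eq:model} with an information-stable prior, and let $\theta\ge0$. The triple $(R_\theta,D,G)$ is achievable if and only if
\[
D\ge D_\theta\qquad\text{and}\qquad G\ge G_\theta .
\]
Moreover, $\PP[\cB_n(\theta,\epsilon)]\to0$ for every $\epsilon>0$ and every sequence of codes of rate at most $R_\theta$.
\end{theorem}

At each rate the achievable pairs form a quadrant, so there is no trade-off. By the last statement, the region is unchanged if any fixed excess probability smaller than one is allowed.

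\subsection{Regression-reconstruction trade-off for arbitrary encoders}

The next theorem makes no optimality assumption. The encoder may be a scalar quantizer, a subsampler, a hash, or any other map.

\begin{theorem}[Transfer between the tasks]\label{thm:transfer}
Consider the model~\eqref{eq:model} with an information-stable prior. Fix $\theta\ge0$, $\epsilon>0$, and any sequence of codes of finite rate. Then there are numbers $\delta_n\to0$ and new decoders of the same message $M$, namely
\begin{enumerate}
\item a reconstruction $\hat\bX'$ that uses $(M,\bY)$ and $o(n)$ further nats computed from $\bX$;
\item an estimate $\hat\beta'$ that uses $(M,\bY)$ and $o(n)$ new samples, whose covariates are at the decoder and whose responses are encoded in $o(n)$ nats,
\end{enumerate}
such that
\[
\PP\Big[\cB_n(\theta,\epsilon)\cap\Big\{\tfrac1n|\bX-\hat\bX'|^2>D_\theta+\delta_n\ \text{ or }\ G(\hat\beta')>G_\theta+\delta_n\Big\}\Big]\to0 .
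\]
\end{theorem}

The additional resources are used only to choose among $e^{o(n)}$ candidates computed from $(M,\bY)$. They resolve ambiguities such as a global sign that the encoder has discarded.

\subsection{Encoders with partial knowledge of the covariates}\label{sec:partial}

The tasks do conflict when the encoder sees $\bY$. Take $\beta\sim\mathcal N(0,\Id/k)$ with $k$ proportional to $n$, and let $a_i$ be the eigenvalues of $\bY\bY^T/k$. Given $\bY$, the vector $\bX$ has independent components of variances $a_i+\sigma^2$. Describing them with errors $d_i$ gives distortion $\frac1n\sum_id_i$, and adds $\frac1k\sum_ia_id_i/(a_i+\sigma^2)^2$ to the generalization error. The weights differ, so reverse water-filling allocates the rate differently for the two tasks. The next theorem bounds from below the knowledge that an encoder needs to exploit such structure.

\begin{theorem}[Partial knowledge]\label{thm:hint}
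In the setting of Theorem~\ref{thm:region}, assume that $\E|\beta|^2<\infty$. Let the encoder and the decoders also depend on a variable $T$ such that $(T,\bY)$ is independent of $(\beta,\bN)$ and
\[
\big\|\E[\beta\beta^T]\big\|\;I(T;\bY)=o(n).
\]
Then the conclusions of Theorem~\ref{thm:region} still hold.
\end{theorem}

When $\E[\beta\beta^T]=\Id/k$, the condition reads $I(T;\bY)=o(nk)$.

\subsection{Comparison with existing works}

For information-stable priors of fixed dimension, $\cI\equiv0$. Theorem~\ref{thm:region} then gives $G=\sigma^2$ and $D=\sigma^2e^{-2R}$, in agreement with~\cite{wei}. That work allows non-Gaussian covariates and a deterministic parameter, so ours does not contain it.

The random codes of~\cite{kre,kr} reach precision $\theta$ at rate $\frac12\log(1+\theta\kappa)$. This is the value of the objective in~\eqref{eq:R} at $v=1$. Their rate is thus strictly larger than necessary whenever $1\notin\cV_\theta$. Binning removes the excess, and the converse shows that no further saving is possible.

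\section{Proofs of the theorems}\label{sec:proofs}

\subsection{A reference model}

Let $\bar\beta=\beta/|\beta|$, with any unit vector used when $\beta=0$, and let $\mu$ be its law. By Lemma~\ref{lem:stable} and a diagonal argument, there are subsets $\cT_n$ of the unit sphere with $\mu(\cT_n)\to1$ and
\begin{equation}\label{eq:typical}
\sup_{b\in\cT_n}\big|\tfrac1nj_{nr}(b;\mu)-\cI(r)\big|\to0\qquad\text{for every rational }r\ge0 .
\end{equation}
Let $\cS_n=\{x\in\RR^n:\,||x|^2/n-\kappa|\le\epsilon_n\}$. We let $\epsilon_n\to0$ so slowly that $\int_{\cS_n}\varphi_\kappa\to1$ and that
\[
\Omega_n=\big\{|\beta-\bar\beta|\le\epsilon_n,\ \bar\beta\in\cT_n,\ \bX\in\cS_n\big\}
\]
has probability tending to one.

Let $\PP_1$ be the model in which $\bX=\bY\bar\beta+\bN$, and let $\bar\PP=\PP_1[\,\cdot\,|\,\bX\in\cS_n]$. Under $\PP_1$, the vector $\bX$ has density $\varphi_\kappa$ and is independent of $\bar\beta$. This independence persists under $\bar\PP$.

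A sequence of events $E_n$ concerning $(\bar\beta,\bX,\bY)$ is called \emph{rare} if, for some $c>0$ and all large $n$,
\[
\bar\PP\big[E_n\cap\{\bar\beta\in\cT_n\}\big]\le e^{-cn}.
\]
Given $\beta$ with $|\beta-\bar\beta|\le\epsilon_n$, the second moment of $d\PP/d\PP_1$ under $\PP_1$ is
\[
\E_{\bY}\, e^{|\bY(\beta-\bar\beta)|^2/\sigma^2}\le(1-2\epsilon_n^2/\sigma^2)^{-n/2}=e^{o(n)} .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:transfer}
\PP[E_n\cap\Omega_n]\le e^{-cn}\qquad\text{for rare $E_n$ and large $n$.}
\end{equation}

\subsection{The effective precision of an encoder}

Given an encoder, put $p(m|\bY)=\PP_1[M=m,\ \bX\in\cS_n\,|\,\bY]$ and $p(m)=\PP_1[M=m,\ \bX\in\cS_n]$. Summing over $m$ shows that, for each $\eta>0$,
\begin{equation}\label{eq:small}
\{p(M|\bY)<e^{-n\eta}/M_n\}\quad\text{and}\quad\{p(M)<e^{-n\eta}/M_n\}\quad\text{are rare.}
\end{equation}
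Let $\omega^\beta$ and $\omega^X$ be the laws of $\sqrt n\,\bar\beta$ and $\bX$ given $(M,\bY)$ under $\bar\PP$, as defined by Bayes' formula. For $s>0$ we introduce three functions of $(\bar\beta,\bX,\bY)$:
\begin{equation}
\hat R=-\frac1n\log p(M|\bY),\qquad
\hat v(s)=\frac2{ns}\,j_s(\sqrt n\,\bar\beta;\omega^\beta),\qquad
\hat D(s)=\frac2{ns}\,j_s(\bX;\omega^X).
\end{equation}
For small $s$, the last two measure the spread of the posterior around the true point. Lemma~\ref{lem:list} makes this precise.

A \emph{covering quantizer of precision} $\theta>0$ is an encoder with $\frac1n\log M_n\le\frac12\log(1+\theta\kappa)+o(1)$ that maps every $x\in\cS_n$ to the index of a codeword within squared distance $n\kappa/(1+\theta\kappa)+o(n)$. Such encoders exist, because a ball of fixed radius $\rho>1$ in $\RR^n$ can be covered by $e^{o(n)}\rho^n$ unit balls~\cite{rogers}.

\begin{proposition}[Effective precision]\label{prop:main}
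Take encoders of finite rate, a sequence of events $E_n$ that is not rare, and countably many rare sequences. There exist $\theta^*\in[0,\infty)$, $v^*\in\cV_{\theta^*}$ and, along a subsequence, points $(b_n,x_n,y_n)\in E_n$ with the following properties. The points eventually avoid each of the given rare sequences. At these points, $\hat R$, $\hat v(s)$ and $\hat D(s)$ converge for all rational $s>0$, and
\begin{equation}
\lim\hat R\ge R_{\theta^*},\qquad \sup_s\,\lim\hat v(s)=v^*,\qquad \sup_s\,\lim\hat D(s)=d(\theta^*,v^*).
\end{equation}
For covering quantizers of precision $\theta$, one has in addition $\theta^*=\theta$ and $\lim\hat R=R_\theta$.
\end{proposition}

\subsection{Proof of the converse in Theorem~\ref{thm:region}}

Let
\[
E_n=\big\{\tfrac1n|\bX-\hat\bX|^2\le D_\theta-\epsilon/2\big\}\cup\big\{|\bar\beta-\hat\beta|^2\le v_\theta-\epsilon/2\big\}.
\]
For large $n$, it contains $\cB_n(\theta,\epsilon)\cap\Omega_n$. By Lemma~\ref{lem:list}(a), the events
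\begin{equation}\label{eq:below}
\big\{\hat v(s)>|\bar\beta-\hat\beta|^2+\eta\big\}\quad\text{and}\quad\big\{\hat D(s)>\tfrac1n|\bX-\hat\bX|^2+\eta\big\}
\end{equation}
are rare for all $s,\eta>0$.

Suppose that some events $E_n'\subset E_n$ are not rare. Apply Proposition~\ref{prop:main} to them, avoiding~\eqref{eq:small} and~\eqref{eq:below} for all rational $s,\eta>0$. One of the two inequalities defining $E_n$ holds at infinitely many of the points. Hence $v^*<v_\theta$ or $d(\theta^*,v^*)<D_\theta$.

The function $d$ decreases in its first argument and increases in its second. By~\eqref{eq:mono}, neither inequality is possible if $\theta^*\le\theta$. So $\theta^*>\theta$, and using~\eqref{eq:mono} again,
\begin{equation}\label{eq:beats}
\lim\hat R>R_\theta,\qquad\lim\hat v(s)\le v_\theta,\qquad\lim\hat D(s)\le D_\theta\qquad\text{for all rational }s>0 .
\end{equation}

If the rate is at most $R_\theta$, then~\eqref{eq:small} gives $\lim\hat R\le R_\theta$, which contradicts~\eqref{eq:beats}. In that case $E_n$ is rare, and~\eqref{eq:transfer} yields
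\begin{equation}\label{eq:strong}
\PP[\cB_n(\theta,\epsilon)\cap\Omega_n]\le e^{-cn}\qquad\text{for large }n.
\end{equation}
This proves the strong converse. If $(R_\theta,D,G)$ is achievable, it follows that $D\ge D_{\theta'}$ and $G\ge G_{\theta'}$ for all $\theta'>\theta$. Right-continuity completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

The derivation of~\eqref{eq:beats} used only that the rate is finite. It shows that, for all rational $s,\eta>0$, the events
\[
E_n\cap\big\{\hat v(s)>v_\theta+\eta\ \text{ or }\ \hat D(s)>D_\theta+\eta\big\}
\]
are rare. Fix $\eta$, take $s$ small, and apply Lemma~\ref{lem:list}(b) to $\omega^\beta$ and $\omega^X$. This gives two lists of size at most $e^{n\eta}$ that depend only on $(M,\bY)$. On $E_n$, outside a rare event, they contain points $\sqrt n\,b$ and $x$ with
\[
|\bar\beta-b|^2\le v_\theta+2\eta,\qquad\tfrac1n|\bX-x|^2\le D_\theta+2\eta .
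\]
By~\eqref{eq:transfer}, the exceptional event has vanishing probability under $\PP$. This remains true if $\eta\to0$ slowly enough, and the lists then have size $e^{o(n)}$.

We select from the lists with Lemma~\ref{lem:select}. For learning, take $\xi=\beta$ and $\sigma_0=\sigma$, and let $\Gamma$ and $z$ be the covariates and responses of the new samples. For reconstruction, take $\xi=\bX/\sqrt n$ and $\sigma_0=0$, and let both terminals share the random matrix $\Gamma$. Averaging provides a deterministic choice of this matrix. \qed

\subsection{Proof of achievability in Theorem~\ref{thm:region}}

Fix $\theta'>\theta$ and use a covering quantizer of precision $\theta'$. Let $v'=\max\cV_{\theta'}$. By Proposition~\ref{prop:main}, the events
\[
\{\hat R>R_{\theta'}+\eta\},\qquad\{\hat v(s)>v'+\eta\},\qquad\{\hat D(s)>d(\theta',v')+\eta\}
\]
are rare for all rational $s,\eta>0$.

For each $\bY$, at most $e^{n(R_{\theta'}+\eta)}$ indices satisfy $p(m|\bY)\ge e^{-n(R_{\theta'}+\eta)}$. Assign the indices at random to $\lceil e^{n(R_{\theta'}+2\eta)}\rceil$ bins and send the bin of $M$. The decoder looks for the unique such index in the bin. It recovers $M$ with probability tending to one, and a good assignment can be fixed. The lists and selection of the previous proof then attain distortion $d(\theta',v')$ and generalization error $\sigma^2+v'$. By~\eqref{eq:mono}, these are at most $D_\theta$ and $G_\theta$.

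It remains to take the validation samples from the $n$ given ones. Run the scheme on the first $\lfloor(1-\delta)n\rfloor$ samples and validate on $o(n)$ of the others. Reconstruct the withheld responses by zero, which adds $\delta\kappa+o(1)$ to the distortion in probability.

By Lemma~\ref{lem:stable}, the prior is information stable for the smaller sample size, with profile $\cI((1-\delta)r)/(1-\delta)$. Thus $C$ is replaced by $C/(1-\delta)$. As $\delta\to0$, the minimum in~\eqref{eq:R} tends to $R_{\theta'}$ and its minimizers accumulate in $\cV_{\theta'}$. Taking $\theta'-\theta$, $\eta$ and then $\delta$ small proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:hint}}

Only the strong converse needs a proof. Suppose that codes of rate at most $R_\theta$ satisfy $\PP[\cB_n(\theta,\epsilon)\cap\Omega_n]\ge2a>0$ along a subsequence. By Markov's inequality, there is a value $t$ of $T$ for which this event has conditional probability at least $a$ and
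\[
\KL(P_{\bY|T=t}\|P_{\bY})\le2I(T;\bY)/a .
\]
Talagrand's inequality~\cite{talagrand} bounds the squared quadratic Wasserstein distance to a standard Gaussian law by twice the relative entropy. So there is a coupling of $\bY\sim P_{\bY}$ and $\bY'\sim P_{\bY|T=t}$, independent of $(\beta,\bN)$, with $\E|\bY-\bY'|^2\le4I(T;\bY)/a$.

Consider two laws of $(\beta,\bY,\bY',\bX)$. Under $\PP'$ we set $\bX=\bY'\beta+\bN$, and under $\PP$ we set $\bX=\bY\beta+\bN$. Then
\[
\KL(\PP'\|\PP)=\frac{\E|(\bY-\bY')\beta|^2}{2\sigma^2}\le\frac{\|\E[\beta\beta^T]\|\;\E|\bY-\bY'|^2}{2\sigma^2}=o(n).
\]
Use the code with $T$ fixed at $t$, and give $\bY'$ to its decoders. Under $\PP'$, the event $\cB_n(\theta,\epsilon)\cap\Omega_n$ has probability at least $a$. By data processing, its probability under $\PP$ is at least $\exp(-(\KL(\PP'\|\PP)+\log2)/a)=e^{-o(n)}$.

Under $\PP$, the decoder can generate $\bY'$ from $\bY$ and a random seed. Fixing the best seed gives an ordinary code that violates~\eqref{eq:strong}. \qed

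\section{Examples}\label{sec:examples}

\subsection{Parametric regression with an i.i.d.\ prior}

Let $k/n\to\gamma\in(0,\infty)$, and let the $\sqrt k\,\beta_i$ be i.i.d.\ copies of a variable $B$ with $\E B^2=1$. The law of large numbers and Lemma~\ref{lem:stable} give information stability, with
\[
\cI(r)=\gamma\,I\big(B;\sqrt{r/\gamma}\,B+W\big).
\]
This covers binary and Bernoulli--Gaussian parameters, among others.

For standard Gaussian $B$, we get $C(v)=\frac\gamma2(v-1-\log v)$. Eliminating $\theta$ from the stationarity condition in~\eqref{eq:R} gives the boundary
\begin{equation}
G=\sigma^2+v,\qquad D=G-\gamma\,\frac{1-v}v\,G^2,\qquad R=\frac\gamma2(v-1-\log v)+\frac12\log\frac GD ,
\end{equation}
where $v\in(0,1]$ ranges over the values with $D>0$. For instance, let $\gamma=0.5$ and $\sigma^2=0.1$. The pair $(D,G)=(0.12,0.3)$ corresponds to $\theta=5$ and needs about $0.66$ nats per sample. Without binning, the same quantizer uses about $0.94$.

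\subsection{Kernel regression with Gaussian features}

Let $a:[0,\infty)\to[0,\infty)$ be bounded and nonincreasing, with integral one. Let $k/n\to\infty$, and let the $\beta_i\sim\mathcal N(0,a(i/n)/n)$ be independent. This is kernel regression with the eigenfunctions replaced by Gaussian features. The information density has variance $O(n)$, and $|\beta|^2$ has variance $O(1/n)$. The prior is therefore information stable, with
\[
\cI(r)=\frac12\int_0^\infty\log(1+r\,a(u))\,du .
\]

\subsection{Very sparse regression}

Split the coordinates into $L$ blocks of length $k/L\to\infty$. In each block, independently, one uniformly chosen coordinate equals $1/\sqrt L$ and the others vanish. Assume that $\frac Ln\log\frac kL\to h\in(0,\infty)$.

Each block is an orthogonal signal set. The classical analysis of orthogonal signaling gives information stability with $\cI(r)=\min\{r/2,h\}$. Then $C(v)=h(1-v)$, and the minimum in~\eqref{eq:R} is attained at an endpoint. For $h<\frac12\log(\kappa/\sigma^2)$, put
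\[
R_c=-\tfrac12\log\big(\kappa e^{-2h}-\sigma^2\big).
\]
Theorem~\ref{thm:region} gives the optimal pair
\[
(D,G)=\begin{cases}(\kappa e^{-2R},\ \kappa),&R<R_c,\\ (\sigma^2e^{-2(R-h)},\ \sigma^2),&R\ge R_c.\end{cases}
\]
Below $R_c$, no code improves on the zero predictor, and the side information does not reduce the distortion. At $R_c$, both errors jump. The threshold is strictly larger than the entropy $h$ of the parameter per sample. This is a rate-limited counterpart of the all-or-nothing transition of~\cite{rxz}.

\section{Conclusion}

For Gaussian linear regression with an information-stable prior, we found the rate-distortion-generalization error region when the covariates are known only to the decoder. There is no trade-off even when learning needs a positive rate. The reason is that a single effective precision governs both errors, whatever the encoder. The proof uses Gaussian covariates, Gaussian noise of positive variance, and decoders that are not computationally efficient. It does not give second-order terms, so the finite block-length converse raised in~\cite{wei} is not settled here.

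\appendices

\section{Preliminary lemmas}\label{apx:prelim}

\begin{lemma}\label{lem:stable}
Let $\beta$ be information stable with profile $\cI$, and let $|\beta'-\beta|\to0$ in probability. Then $\beta'$ is information stable with the same profile. Moreover, $\frac1nj_{nr}(\bar\beta;\mu)\to\cI(r)$ in probability, and $\cI$ is concave with slopes in $[0,1/2]$.
\end{lemma}

\begin{proof}
Fix $r>0$. For $\xi\in\{\beta,\beta'\}$, let $y_\xi=\sqrt{nr}\,\xi+W$, with the same $W$. The density of $y_\xi$ with respect to the standard Gaussian law is
\[
Z_\xi(y)=\E\exp\big(\sqrt{nr}\,\xi\cdot y-nr|\xi|^2/2\big).
\]
The information density equals $nr/2-\log Z_\xi(y_\xi)+o_P(n)$.

Let $Z^\circ_\xi$ be the same expectation restricted to $|\xi|\le2$. Then $\log Z_\xi^\circ$ is $2\sqrt{nr}$-Lipschitz, and $Z^\circ_\xi(y_\xi)/Z_\xi(y_\xi)=\PP[|\xi|\le2\,|\,y_\xi]\to1$ in probability. Also $|y_\beta-y_{\beta'}|=o_P(\sqrt n)$ and $\E[Z^\circ_{\beta'}(y_\beta)/Z_\beta(y_\beta)]\le1$. Hence
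\[
\log Z_{\beta'}(y_{\beta'})=\log Z^\circ_{\beta'}(y_\beta)+o_P(n)\le\log Z_\beta(y_\beta)+o_P(n).
\]
Exchanging $\beta$ and $\beta'$ proves the first claim.

Given $\bar\beta$, the variable $\log Z_{\bar\beta}(y_{\bar\beta})$ has mean $nr/2-j_{nr}(\bar\beta;\mu)$. Its variance is at most $nr$, by the Gaussian Poincar\'e inequality. This proves the second claim. Since $0\le j_{nr}(\bar\beta;\mu)\le2nr$, we also get $\frac1nI_{nr}(\mu)\to\cI(r)$. The I-MMSE identity gives the last claim.
\end{proof}

\begin{lemma}\label{lem:list}
Let $\omega$ be a probability measure with bounded support in a Euclidean space, and let $s>0$.

(a) For every point $a$ and every $t>0$,
\[
\omega\big\{\xi:\ j_s(\xi;\omega)>s|\xi-a|^2/2+t\big\}\le e^{-t}.
\]

(b) For $v,\eta>0$ and $n\ge2$, there is a set $\cL$ of at most $e^{K(ns+\log n)}$ points with rational coordinates, where $K$ depends only on $(v,\eta)$, such that
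\[
\omega\big\{\xi:\ j_s(\xi;\omega)\le nsv/2,\ \operatorname{dist}(\xi,\cL)^2>n(v+\eta)\big\}\le e^{-n}.
\]
\end{lemma}

\begin{proof}
Let $\omega_A$ be $\omega$ conditioned on a set $A$ of positive measure. We have
\begin{equation}\label{eq:golden}
\int j_s(\xi;\omega)\,\omega_A(d\xi)=I_s(\omega_A)+\KL\big((\omega_A)_s\|\omega_s\big),
\end{equation}
and the last term lies in $[0,-\log\omega(A)]$. For (a), let $A$ be the set in question and use $I_s(\omega_A)\le\frac s2\int|\xi-a|^2\,d\omega_A$.

For (b), let $A\subset\{j_s\le nsv/2\}$. By~\eqref{eq:golden}, $I_s(\omega_A)\le nsv/2$. The I-MMSE identity shows that the MMSE of $\xi\sim\omega_A$ at signal-to-noise ratio $s$ is at most $nv$. The conditional mean $\hat\xi$ therefore satisfies $|\xi-\hat\xi|^2<n(v+\eta)$ with probability at least $\eta/(v+\eta)$. By data processing, the same event has probability at least
\[
\zeta=\exp\Big(-\frac{v+\eta}\eta\Big(\frac{nsv}2+\log2\Big)\Big)
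\]
under the product of the marginals of $\xi$ and $\hat\xi$. So some open ball of squared radius $n(v+\eta)$, with a rational center, has $\omega_A$-measure at least $\zeta/2$. Start from $A=\{j_s\le nsv/2\}$, remove such a ball, and repeat. After $\lceil2n/\zeta\rceil$ steps, the remaining measure is at most $e^{-n}$.
\end{proof}

There are only countably many possible lists in (b). The list can thus be chosen measurably when $\omega$ is a posterior law.

\begin{lemma}\label{lem:select}
Let $\xi$ be a random vector with $\PP[|\xi|\le K]\to1$, let $\cL$ be a nonempty random list of at most $L_n=e^{o(n)}$ points, and let $\sigma_0\ge0$. There are $\ell=o(n)$ and a quantizer of $\RR^\ell$ with $e^{o(n)}$ points with the following property. Let $z=\Gamma\xi+\sigma_0W$, where $\Gamma$ is a standard Gaussian matrix with $\ell$ rows, independent of $(\xi,\cL)$. From $\Gamma$, $\cL$ and the quantized value $\tilde z$ of $z$, one can select $a\in\cL$ such that, with probability tending to one,
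\[
|\xi-a|^2\le(1+o(1))\operatorname{dist}(\xi,\cL)^2+o(1).
\]
\end{lemma}

\begin{proof}
Choose $\ell\to\infty$ with $\log L_n=o(\ell)$ and $\ell=o(n)$. Given $(\xi,\cL)$, each $|z-\Gamma a|^2$ is distributed as $(|\xi-a|^2+\sigma_0^2)\chi^2_\ell$. A union bound shows that, with probability tending to one and uniformly over $a\in\cL$,
\[
|z-\Gamma a|^2=(1+o(1))\,\ell\,(|\xi-a|^2+\sigma_0^2).
\]
Also $|z|\le K\sqrt\ell$ with probability tending to one. This ball has an $\eta\sqrt\ell$-net with at most $(1+2K/\eta)^\ell$ points, which is $e^{o(n)}$ if $\eta\to0$ slowly. Quantize $z$ on the net and minimize $|\tilde z-\Gamma a|$ over $\cL$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{apx:main}

We fix one cell of the encoder and regard $\bY$ as an observation of the pair $(\bar\beta,\bX)$. We then restrict this pair to a set on which the free energy concentrates, compute the free energy, and compare it with that of a Gaussian test channel. We pass to subsequences without further notice.

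\subsection{Interpolating observations}

Under a law $\QQ$, let $Y_t\in\RR^{n\times k}$, $V_q\in\RR^n$, $B_r\in\RR^k$ and $B'_\lambda\in\RR^n$ be independent standard Brownian motions. The parameter $\mathbf p=(t,q,r,\lambda)$ ranges over the points of $[0,\infty)^4$ with $\Delta:=\kappa-t-q>0$. Constants may depend on a compact set of such parameters, but not on $k$. For $|b|=1$ and $x\in\cS_n$, define
\begin{align}
u&=(x-Y_tb-V_q)/\Delta,\\
L_{\mathbf p}(b,x)&=\frac{\varphi_\Delta(\Delta u)}{\varphi_\kappa(x)}
\exp\Big(\sqrt n\,b\cdot B_r-\frac{nr}2+x\cdot B'_\lambda-\frac{\lambda|x|^2}2\Big).
\end{align}
Because $|b|=1$, this is a mean-one $\QQ$-martingale in each of the four times. Let $\QQ_{b,x}$ have density $L_{\mathbf p}(b,x)$ on the paths up to time $\mathbf p$, and let $\E_{b,x}$ be its expectation. Under $\QQ_{b,x}$:
\begin{itemize}
\item $B$ and $B'$ have drifts $\sqrt n\,b$ and $x$, and $(Y_t,V_q)$ is conditioned on $Y_tb+V_q+\sqrt\Delta\,W=x$;
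\item $(Y_t,V_q,B_r,B'_\lambda)$ is Gaussian, with covariance at most $K\,\Id$;
\item $u\sim\mathcal N\big(x/\kappa,(1/\Delta-1/\kappa)\Id\big)$, so $\E_{b,x}|u|^4\le Kn^2$;
\item $Y_1$ has the law of $\bY$ given $(\bar\beta,\bX)=(b,x)$ under $\bar\PP$.
\end{itemize}
For a law $\pi$ of $(b,x)$, put $Z^\pi_{\mathbf p}=\int L_{\mathbf p}\,d\pi$ and $\E_\pi=\int\E_{b,x}\,d\pi$. The posterior of $(b,x)$ is $L_{\mathbf p}\,d\pi/Z^\pi_{\mathbf p}$. Brackets $\langle\cdot\rangle$ denote averages over one or two independent draws from it. The gradients of $\log Z^\pi_{\mathbf p}$ in the four observations are
\begin{equation}\label{eq:grad}
\langle ub^T\rangle,\qquad\langle u\rangle,\qquad\sqrt n\,\langle b\rangle,\qquad\langle x\rangle .
\end{equation}

\subsection{Localization and concentration}

Intersect $E_n$ with $\{\bar\beta\in\cT_n\}$. Along a subsequence, $\bar\PP[E_n]=e^{-o(n)}$. Add the events~\eqref{eq:small}, for rational $\eta$, to the given rare sequences. Remove the first $l_n$ of these sequences from $E_n$, where $l_n\to\infty$ so slowly that at least half of the probability remains.

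Choose $m=m_n$ with $\bar\PP[E_n|M=m]\ge\bar\PP[E_n]$. By~\eqref{eq:small}, we may assume that
\begin{equation}\label{eq:i0}
-\tfrac1n\log p(m)\to i_0\le\limsup\tfrac1n\log M_n<\infty .
\end{equation}
Let $\nu$ have density $\varphi_\kappa/p(m)$ on $\cS_n\cap e_n^{-1}(m)$. Given $M=m$, the pair $(\bar\beta,\bX)$ has law $\pi_0=\mu\otimes\nu$ under $\bar\PP$. The set
\[
A_n^0=\big\{(b,x):\ \QQ_{b,x}[(b,x,Y_1)\in E_n]\ge\bar\PP[E_n]/2\big\}
\]
has $\pi_0$-measure at least $\bar\PP[E_n]/2$.

Let $f_{\mathbf p}(b,x)=\frac1n\E_{b,x}\log Z^{\pi_0}_{\mathbf p}$. The family $(f_{\mathbf p})$, indexed by rational $\mathbf p$, takes values in a countable power of $[-\infty,\infty]$, which is compact and metrizable. Its laws under $\pi_0(\cdot|A_n^0)$ converge weakly along a subsequence. Let $(F(\mathbf p))$ be a point in the support of the limit. Each neighborhood of this point eventually has probability bounded away from zero. Shrinking the neighborhoods slowly gives sets $A_n\subset A_n^0$ such that
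\begin{equation}\label{eq:An}
\pi_0(A_n)=e^{-o(n)},\qquad f_{\mathbf p}\to F(\mathbf p)\ \text{ uniformly on $A_n$, for each rational }\mathbf p .
\end{equation}

These limits are finite. Let $\tilde Z$ be $Z^{\pi_0}_{\mathbf p}$ with the factor $e^{-\Delta|u|^2/2}$ removed from the integrand. A Gaussian integral gives $\E_{b,x}\tilde Z\le e^{Kn}$, so $f_{\mathbf p}\le K$. On the other side, Jensen's inequality gives $\int e^{-nf_{\mathbf p}}d\pi_0\le\E_{\pi_0}[1/Z^{\pi_0}_{\mathbf p}]=1$. Together with~\eqref{eq:An}, this shows that $F(\mathbf p)\ge0$.

Put $H=\log(\tilde Z/Z^{\pi_0}_{\mathbf p})$. By Jensen's inequality,
\[
H=\log\big\langle e^{\Delta|u|^2/2}\big\rangle\ge\tfrac\Delta2\langle|u|^2\rangle .
\]
By~\eqref{eq:grad}, $|\nabla H|\le K\sqrt{n+H}$, so $\sqrt{n+H}$ is $K$-Lipschitz in the observations. The function $\log\tilde Z$ is $K\sqrt n$-Lipschitz. On $A_n$ we also have $\E_{b,x}H\le Kn$. Apply Gaussian concentration to $\sqrt{n+H}$ and to $\log\tilde Z$. For rational $\mathbf p$, $\eta>0$ and large $n$, we obtain, uniformly on $A_n$,
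\begin{equation}\label{eq:conc}
\QQ_{b,x}\Big[\big|\tfrac1n\log Z^{\pi_0}_{\mathbf p}-F(\mathbf p)\big|>\eta\Big]\le e^{-cn},\qquad
\E_{b,x}\big|\tfrac1n\log Z^{\pi_0}_{\mathbf p}-F(\mathbf p)\big|\to0 .
\end{equation}

From now on, let $\pi=\pi_0(\cdot|A_n)$, and let brackets refer to $\pi$. This law need not be a product. The variable $\Lambda=\log(Z^\pi_{\mathbf p}/Z^{\pi_0}_{\mathbf p})$ satisfies $\Lambda\le-\log\pi_0(A_n)$ and $\E_\pi e^{-\Lambda}=1$. Hence $\E_\pi|\Lambda|=o(n)$, and for rational $\mathbf p$,
\begin{equation}\label{eq:L1}
\E_\pi\big|\tfrac1n\log Z^\pi_{\mathbf p}-F(\mathbf p)\big|\to0 .
\end{equation}

\subsection{A differential equation for the free energy}

Let $F_n(\mathbf p)=\frac1n\E_\pi\log Z^\pi_{\mathbf p}=\frac1n\E_{\QQ}[Z^\pi_{\mathbf p}\log Z^\pi_{\mathbf p}]$. Since $\pi$ has bounded support, $F_n$ is continuous, and it is smooth in the times that are positive. For two posterior draws, put $Q=b\cdot b'$ and $J=u\cdot u'/n$. It\^o's formula and~\eqref{eq:grad} give
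\begin{equation}\label{eq:der}
2\partial_tF_n=\E_\pi\langle QJ\rangle,\quad
2\partial_qF_n=\E_\pi\langle J\rangle,\quad
2\partial_rF_n=\E_\pi\langle Q\rangle=:\bar Q_n,\quad
2\partial_\lambda F_n=\tfrac1n\E_\pi|\langle x\rangle|^2 .
\end{equation}
A posterior draw has the same joint law with the observations as the true pair. Hence $\E_\pi\langle J^2\rangle\le K$, and the $F_n$ are uniformly Lipschitz on compact sets. They therefore converge locally uniformly to a continuous extension of $F$.

The limit~\eqref{eq:L1} now extends to every $\mathbf p$. Indeed, for $\mathbf p\le\mathbf p'$ we have $\E_\pi[Z^\pi_{\mathbf p}/Z^\pi_{\mathbf p'}]=1$, so
\[
\E_\pi\big|\log Z^\pi_{\mathbf p'}-\log Z^\pi_{\mathbf p}\big|\le n\big(F_n(\mathbf p')-F_n(\mathbf p)\big)+2 .
\]

The gradients of $Z^\pi$ are $\QQ$-martingales. Thus $\langle u\rangle$ and $\langle b\rangle$ are martingales under $\E_\pi$ in each time. It follows that $F_n$ is convex and nondecreasing in $q$, and that $\bar Q_n=\E_\pi|\langle b\rangle|^2\in[0,1]$ is nondecreasing in $q$ and in $r$.

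\begin{lemma}\label{lem:HJ}
For each fixed $\lambda$, the function $\mathcal E_n=\partial_tF_n-\bar Q_n\,\partial_qF_n$ tends to zero in $L^1$ on compact sets of $(t,q,r)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:der} and the Cauchy--Schwarz inequality, $\mathcal E_n^2\le K\,\E_\pi\langle(Q-\bar Q_n)^2\rangle$. By bounded convergence, it suffices to fix $(t,q)$ and show that this variance tends to zero after integration over $r\in[0,r_1]$.

Let $a_r$ and $\Sigma_r$ be the posterior mean and covariance of $b$. Then $|a_r|\le1$ and $|\Sigma_r|\le\operatorname{tr}\Sigma_r\le1$. We have
\begin{equation}\label{eq:var}
\E_\pi\langle(Q-\bar Q_n)^2\rangle=\E_\pi\big[|\Sigma_r|^2+2a_r^T\Sigma_ra_r\big]+\operatorname{Var}|a_r|^2
\le3\E_\pi|\Sigma_r|+\operatorname{Var}|a_r|^2 .
\end{equation}
The innovation $\tilde B_r=B_r-\sqrt n\int_0^ra_z\,dz$ is a Brownian motion, and It\^o's formula gives
\[
da_r=\sqrt n\,\Sigma_r\,d\tilde B_r,\qquad d\log Z^\pi=\sqrt n\,a_r\cdot d\tilde B_r+\tfrac n2|a_r|^2\,dr .
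\]
The first equation yields $\int_0^{r_1}\E_\pi|\Sigma_r|^2dr\le1/n$. This controls the first term in~\eqref{eq:var}.

By the second equation and~\eqref{eq:L1}, for each fixed $r$ and $\delta>0$, the average $\frac1\delta\int_r^{r+\delta}|a_z|^2dz$ converges in $L^1$ to a constant in $[0,1]$. Since $a$ is a martingale bounded by one, this average is within $2(\bar Q_n(r+\delta)-\bar Q_n(r))^{1/2}$ of $|a_r|^2$ in $L^1$. Moreover, $\int_0^{r_1}(\bar Q_n(r+\delta)-\bar Q_n(r))\,dr\le\delta$. Hence
\[
\limsup_n\int_0^{r_1}\operatorname{Var}|a_r|^2\,dr\le2\sqrt{r_1\delta}.
\]
Letting $\delta\to0$ finishes the proof.
\end{proof}

\subsection{The initial condition}

At $t=0$, $Z^{\pi_0}$ is the product of an integral over $b$ and an integral over $x$. Also $f_{(0,0,r,0)}(b,x)=r/2-\frac1nj_{nr}(b;\mu)$, and $b\in\cT_n$ on $A_n$. By~\eqref{eq:typical}, \eqref{eq:An} and continuity,
\begin{equation}\label{eq:init}
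F(0,q,r,\lambda)=\psi(r)+\chi_\lambda(q),\qquad\psi(r)=\frac r2-\cI(r),\qquad\chi_\lambda(q)=F(0,q,0,\lambda).
\end{equation}
The function $\chi_\lambda$ is convex and nondecreasing on $[0,\kappa)$. The function $\psi$ is convex with slopes in $[0,1/2]$, so Legendre duality gives
\begin{equation}\label{eq:dual}
\psi(r)=\max_{0\le q\le1}\Big\{\frac{qr}2-C(1-q)\Big\}.
\end{equation}

To compute $\chi_\lambda$, let $\pi_X$ be the law of $x$ under $\pi$, and put $w=\kappa-q$. At $t=0$ and given $x$, we have $V_q\sim\mathcal N(qx/\kappa,(qw/\kappa)\Id)$. Thus $(V_q,B'_\lambda)$ is a Gaussian observation of $x$ with signal-to-noise ratio $\rho=\lambda+1/w-1/\kappa$. Therefore
\[
nF_n(0,q,0,\lambda)=\E_\pi\log L_{(0,q,0,\lambda)}-I_\rho(\pi_X)=\frac n2\log\frac\kappa w+\frac{n\lambda\kappa}2-I_\rho(\pi_X)+o(n).
\]
The case $q=0$ shows that $\mathsf N(\rho)=\lim\exp(\frac2nI_\rho(\pi_X))$ exists for all $\rho\ge0$. We obtain
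\begin{equation}\label{eq:chi}
\chi_\lambda(q)=\frac{\lambda\kappa}2-\frac12\log\Big[\frac w\kappa\,\mathsf N\Big(\lambda+\frac1w-\frac1\kappa\Big)\Big].
\end{equation}

Let $\mathsf h$ denote differential entropy. Costa's theorem~\cite{costa} states that $z\mapsto\exp(\frac2n\mathsf h(x+\sqrt z\,W))$ is concave for a random vector $x\in\RR^n$. The function $\exp(\frac2nI_\rho(\pi_X))$ is $\rho/(2\pi e)$ times this one at $z=1/\rho$, so it is concave too. Hence $\mathsf N$ is concave.

The power constraint gives $1\le\mathsf N(\rho)\le1+\kappa\rho$. The law $\pi_X$ is carried by $\cS_n$ and has density at most $\varphi_\kappa/(p(m)\pi_0(A_n))$. Thus $\mathsf h(x)\ge\frac n2\log(2\pi e\kappa)-ni_0-o(n)$. Since $\mathsf h(\sqrt\rho\,x+W)\ge\mathsf h(\sqrt\rho\,x)$, we get $\mathsf N(\rho)\ge\kappa e^{-2i_0}\rho$. By concavity, the right derivative satisfies
\begin{equation}\label{eq:slope}
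\kappa e^{-2i_0}\le\mathsf N'(\rho)\le\kappa\qquad\text{for all }\rho\ge0 .
\end{equation}

\subsection{The replica formula for the cell}

\begin{lemma}\label{lem:replica}
For all $s,\lambda\ge0$,
\[
F(1,0,s,\lambda)=\max_{0\le q\le1}\Big\{\chi_\lambda(q)+\frac{qs}2-C(1-q)\Big\}.
\]
\end{lemma}

\begin{proof}
We use adaptive paths, as in~\cite{bm,glm}. Fix $\lambda$, a number $0<\eta<\sigma^2/2$, and a smooth nondecreasing function $g:[0,1]\to[0,\infty)$. For $0\le\tau<1$, solve
\[
\dot q=\bar Q_n(1-\tau,q,r,\lambda),\qquad\dot r=g(\dot q),\qquad(q,r)(0)\in(0,\eta)\times(s,s+\eta).
\]
Along these paths $t=1-\tau$, $t+q\le1+\eta$, and $r$ is bounded. The vector field has divergence $\partial_q\bar Q_n+g'(\bar Q_n)\partial_r\bar Q_n\ge0$. By Liouville's formula, the flow at each time is injective with Jacobian at least one.

The average of $\int_0^1|\mathcal E_n|\,d\tau$ over starting points is therefore at most $\eta^{-2}$ times the $L^1$ norm in Lemma~\ref{lem:HJ}. So for each $n$ we can pick a path along which this integral is $o(1)$. Along that path,
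\[
\frac{dF_n}{d\tau}=-\mathcal E_n+\frac12\dot q\,g(\dot q).
\]
Integrate, and use~\eqref{eq:init} and the Lipschitz bounds from~\eqref{eq:der}. With integrals over $\tau\in[0,1]$,
\begin{equation}\label{eq:sum}
F(1,0,s,\lambda)=\chi_\lambda\Big(\int\dot q\Big)+\psi\Big(s+\int g(\dot q)\Big)-\frac12\int\dot q\,g(\dot q)+O(\eta)+o(1).
\end{equation}
The constant in $O(\eta)$ depends only on $\sigma$.

For the lower bound, fix $q'\in[0,1]$ and let $g$ be the constant $2\chi_\lambda'(q')$, with the right derivative. By convexity, the main terms in~\eqref{eq:sum} sum to at least $\chi_\lambda(q')-gq'/2+\psi(s+g)$. By~\eqref{eq:dual}, this is at least $\chi_\lambda(q')+q's/2-C(1-q')$.

For the upper bound, let $\tilde\chi$ be a Bernstein polynomial of $\chi_\lambda$ that is within $\eta$ of it on $[0,1]$. It is convex and nondecreasing there, so we may take $g=2\tilde\chi'$. By Jensen's inequality and~\eqref{eq:dual}, the main terms sum to at most $\eta$ plus
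\begin{align*}
\max_q\Big\{\tilde\chi(q)+\psi(s+g(q))-\frac{qg(q)}2\Big\}
&=\max_{q,q'}\Big\{\tilde\chi(q)+\tilde\chi'(q)(q'-q)+\frac{q's}2-C(1-q')\Big\}\\
&\le\max_{q'}\Big\{\tilde\chi(q')+\frac{q's}2-C(1-q')\Big\}.
\end{align*}
In both bounds, let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Write $v=1-q$, $w=\sigma^2+v$ and $\rho(v)=1/w-1/\kappa$. By~\eqref{eq:chi}, Lemma~\ref{lem:replica} says that $F(1,0,s,\lambda)=(s+\lambda\kappa)/2-\Psi(s,\lambda)$, where
\begin{equation}\label{eq:Psi}
\Psi(s,\lambda)=\min_{0\le v\le1}\Big\{C(v)+\frac{sv}2+\frac12\log\Big[\frac w\kappa\,\mathsf N(\lambda+\rho(v))\Big]\Big\}.
\end{equation}

\subsection{Choice of the points}

Take any $(b,x)\in A_n$ with $x$ in the cell, and identify $\bY$ with $Y_1$. Write $Z=Z^{\pi_0}$. Bayes' formula gives
\begin{align*}
p(m|Y_1)&=p(m)\,Z_{(1,0,0,0)},\\
j_s(\sqrt n\,b;\omega^\beta)&=ns/2-\E_{b,x}[\log Z_{(1,0,s,0)}\,|\,Y_1]+\log Z_{(1,0,0,0)},\\
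j_s(x;\omega^X)&=s|x|^2/2-\E_{b,x}[\log Z_{(1,0,0,s)}\,|\,Y_1]+\log Z_{(1,0,0,0)} .
\end{align*}
Given $Y_1$, the logarithms inside the expectations are $K\sqrt n$-Lipschitz in $B_s$ or $B'_s$. Each is thus within $\eta n$ of its conditional mean with conditional probability at least $1/2$, for large $n$. So the exponential bound in~\eqref{eq:conc} also holds for these conditional means.

The set $\{y:(b,x,y)\in E_n\}$ has $\QQ_{b,x}$-probability $e^{-o(n)}$. By a diagonal argument, we can choose $y_n$ in it so that, for all rational $s>0$,
\begin{equation}\label{eq:limits}
\hat R\to i_0+\Psi(0,0),\quad
\hat v(s)\to\frac2s\big(\Psi(s,0)-\Psi(0,0)\big),\quad
\hat D(s)\to\frac2s\big(\Psi(0,s)-\Psi(0,0)\big).
\end{equation}

Let $v^*$ be the smallest minimizer in~\eqref{eq:Psi} at $(0,0)$. Put
\[
w^*=\sigma^2+v^*,\qquad\rho^*=\rho(v^*),\qquad\alpha=\mathsf N'(\rho^*),\qquad D^*=\alpha/\mathsf N(\rho^*).
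\]
Evaluating~\eqref{eq:Psi} at $v^*$, and using the concavity of $\log\mathsf N$, gives $\lim\hat v(s)\le v^*$ and $\lim\hat D(s)\le D^*$.

Conversely, let $v_s'$ and $v_s''$ be minimizers at $(s,0)$ and $(0,s)$. Evaluating the objective of $\Psi(0,0)$ at these points gives
\[
\lim\hat v(s)\ge v_s',\qquad\lim\hat D(s)\ge(\log\mathsf N)'\big(s+\rho(v_s'')\big).
\]
As $s\to0$, the accumulation points of $v'_s$ and $v''_s$ are minimizers at $(0,0)$, so they are at least $v^*$. The function $\rho$ is decreasing, and $(\log\mathsf N)'$ is nonincreasing and right-continuous. Therefore
\begin{equation}
\sup_s\,\lim\hat v(s)=v^*,\qquad\sup_s\,\lim\hat D(s)=D^* .
\end{equation}

\subsection{The tangent Gaussian test channel}

Define $\theta^*=1/D^*-1/w^*$, so that $D^*=d(\theta^*,v^*)$. It is finite by~\eqref{eq:slope}. Concavity gives $\mathsf N(\rho^*)\ge1+\alpha\rho^*$. Hence $1/D^*\ge1/\alpha+\rho^*\ge1/\kappa+\rho^*=1/w^*$, and $\theta^*\ge0$.

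The function $\mathsf N$ lies below its tangent at $\rho^*$. For every $v\in[0,1]$, this reads
\[
w\,\mathsf N(\rho(v))\le w\,\alpha\Big(\frac1{D^*}+\frac1w-\frac1{w^*}\Big)=\alpha\,(1+\theta^*w),
\]
with equality at $v=v^*$. It follows that
\[
C(v)+\frac12\log(1+\theta^*w)+\frac12\log\frac\alpha\kappa\ \ge\ \Psi(0,0),
\]
again with equality at $v^*$. Thus $v^*\in\cV_{\theta^*}$. By~\eqref{eq:limits} and~\eqref{eq:slope},
\begin{equation}\label{eq:final}
\lim\hat R=R_{\theta^*}+\frac12\log\frac{\alpha}{\kappa e^{-2i_0}}\ \ge\ R_{\theta^*}.
\end{equation}

Finally, consider a covering quantizer of precision $\theta$, and let $d_0=\kappa/(1+\theta\kappa)$. By~\eqref{eq:i0}, $\kappa e^{-2i_0}\ge d_0$. The cell lies in a ball of squared radius $nd_0+o(n)$, so $\mathsf N(\rho)\le1+d_0\rho$. With~\eqref{eq:slope}, these bounds force $\mathsf N(\rho)=1+d_0\rho$ and $\alpha=d_0=\kappa e^{-2i_0}$. Hence $\theta^*=1/d_0-1/\kappa=\theta$, and equality holds in~\eqref{eq:final}. \qed

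\begin{thebibliography}{99}

\bibitem{wei} J. Wei, E. Dupraz, and P. Mary, ``Distributed source coding for parametric and non-parametric regression,'' arXiv:2404.18688, 2024.

\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.

\bibitem{raginsky} M. Raginsky, ``Learning from compressed observations,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007, arXiv:0704.0671.

\bibitem{weipoly} J. Wei, P. Mary, and E. Dupraz, ``Rate-loss regions for polynomial regression with side information,'' arXiv:2407.06591, 2024.

\bibitem{zb} Z. Zhang and T. Berger, ``Estimation via compressed information,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.

\bibitem{ha} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

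\bibitem{wolfziv} J. K. Wolf and J. Ziv, ``Transmission of noisy information to a noisy receiver with minimum distortion,'' \emph{IEEE Trans. Inf. Theory}, vol. 16, 1970.

\bibitem{pai} R. J. Pai, ``Nonadaptive lossy encoding of sparse signals,'' M.Eng. thesis, MIT, 2006.

\bibitem{goyal} V. K. Goyal, A. K. Fletcher, and S. Rangan, ``Compressive sampling and lossy compression,'' \emph{IEEE Signal Process. Mag.}, vol. 25, 2008.

\bibitem{kre} A. Kipnis, G. Reeves, and Y. C. Eldar, ``Single letter formulas for quantized compressed sensing with Gaussian codebooks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{kr} A. Kipnis and G. Reeves, ``Gaussian approximation of quantization error for estimation from compressed data,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021, arXiv:2001.03243.

\bibitem{rp} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.

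\bibitem{bmdk} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020, arXiv:1701.05823.

\bibitem{glm} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol. 116, 2019, arXiv:1708.03395.

\bibitem{reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' arXiv:1710.04580, 2017.

\bibitem{bm} J. Barbier and N. Macris, ``The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.

\bibitem{mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. Henri Lebesgue}, vol. 4, 2021.

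\bibitem{costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.

\bibitem{tw} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{rogers} C. A. Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol. 10, 1963.

\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.

\bibitem{rxz} G. Reeves, J. Xu, and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. Conf. Learning Theory}, 2019.

\end{thebibliography}

\end{document}
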